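# Accelerated Shotgun with Shrinkage: FISTA a Few Coordinates at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Haffner and Paiement [1] accelerated Shotgun with a FISTA-style recursion and an extra *step back*, but analyzed it only without the regularizer. We ask whether this recursion still works when shrinkage is restored. The original guarantee fails. However, a larger step back and a different output recover the $O(1/t^2)$ rate with coordinate-wise step sizes. The proof covers every convex regularizer, separable or not. In this generality, with one update per iteration, our range of step sizes is sharp and our momentum constant is optimal within a factor of 8. For the Lasso, the method also identifies zeros in finite time and, if the solution is unique, converges linearly without restarts.

## 1 Introduction

We consider the regularized loss
$$F(w)=f(w)+\psi(w),\qquad f(w)=\sum_{i=1}^n \ell(x_i^Tw,y_i),\qquad w\in\mathbb R^d,$$
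where $0\le \ell''\le\beta$ and $\psi$ is proper, closed and convex. The main example is $\psi=\lambda\|\cdot\|_1$. As in [1], the data matrix $X$ has unit columns, and $\rho\in[1,d]$ is the spectral radius of $X^TX$.

FISTA [2] alternates extrapolation with a proximal gradient step of size $1/(\rho\beta)$. Shotgun [3] updates only $P$ random coordinates, with steps up to $\rho$ times longer. Accelerated Shotgun [1] contains both as ingredients, but its treatment sets $\lambda=0$ for ease of exposition. To our knowledge, whether that restriction is harmless has not been examined.

The standard accelerated proximal coordinate methods are APPROX [4] and its relatives [5, 6]. They apply the proximal map to a separate sequence, with a growing step size, and average the results. Their analysis needs a separable $\psi$. Early points keep weight of order $1/t^2$ in the average, so the output loses two properties of FISTA: finite identification of zeros and local linear convergence [7, 8]. Restarting restores a linear rate [9]. Later work on mini-batch momentum [10, 11] treats smooth objectives.

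Less is known for nonseparable $\psi$. Random coordinate updates of the proximal gradient map converge when the step is of order $1/(\rho\beta)$ [12]. Accelerated methods based on the forward-backward envelope [13] or on variance reduction [14] also depend on $\rho$ in general, giving bounds of order $d^2\rho\beta/t^2$ after $t$ single-coordinate steps. Primal-dual methods [15] allow long steps but have no $O(1/t^2)$ guarantee.

We first show what must change when shrinkage is added to Accelerated Shotgun (Section 2). We then prove the accelerated rate for arbitrary $\psi$ (Section 3). The bound has the same order as that of APPROX, without its separability assumption and without the factor $\rho$ above. For dense quadratic problems with a cheap proximal map, it saves a factor of up to $\sqrt\rho$ in running time. Finally, we recover FISTA's two local properties for the $L_1$ penalty (Section 4).

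## 2 Shrinkage: What Has to Change

Let $d\ge2$, $p=P/d$ and $\sigma=(P-1)(\rho-1)/(d-1)$. For a uniformly random set $S$ of $P$ coordinates, let $\delta^S$ be the vector $\delta$ with all entries outside $S$ set to zero. We use two standard facts:
$$f(w+\delta)\le f(w)+\nabla f(w)^T\delta+\tfrac\beta2\|X\delta\|^2, \tag{1}$$
$$\mathbb E\,\delta^S=p\delta,\qquad \mathbb E\|\delta^S\|^2=p\|\delta\|^2,\qquad \mathbb E\|X\delta^S\|^2\le p(1+\sigma)\|\delta\|^2. \tag{2}$$
The last inequality holds because two distinct coordinates are both selected with probability $p(P-1)/(d-1)$.

> **Algorithm 1: Accelerated Proximal Shotgun**
>
> **Input:** $P$, step size $\tau=\eta/\beta$, momentum constant $\alpha>0$, offset $\theta_0\ge0$.
>
> Let $\theta_{t+1}=\frac12\big(1+\sqrt{1+4\theta_t^2}\big)$, $\ \gamma_t=(1-\theta_t)/\theta_{t+1}$, $\ c_t=(1-\alpha)\theta_t/\theta_{t+1}$. Initialize $u_1=w_1$.
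>
> **For** $t=1,2,\dots$
> 1. Pick a uniformly random set $S_t$ of $P$ coordinates.
> 2. With $b_t=\operatorname{prox}_{\tau\psi}(u_t-\tau\nabla f(u_t))$, set $w_{t+1,j}=b_{t,j}$ for $j\in S_t$ and $w_{t+1,j}=u_{t,j}$ otherwise.
> 3. Set $u_{t+1}=(1-\gamma_t)w_{t+1}+\gamma_tw_t+c_t(u_t-w_{t+1})$.

Here $\operatorname{prox}_{\tau\psi}(v)$ minimizes $\psi(w)+\|w-v\|^2/(2\tau)$. For the $L_1$ penalty it is the shrinkage function, and an iteration needs only $P$ partial derivatives.

Write $\bar\eta=\eta(1+\sigma)$. The algorithm of [1] is the case $\psi=0$, $\theta_0=0$, $\alpha=p(2-\bar\eta)$. FISTA is the case $P=d$, $\theta_0=0$, $\alpha=\bar\eta=1$. A smaller $\alpha$ means a larger step back.

Let $\delta_t=b_t-u_t$, and let $\delta_t^S$ be its restriction to $S_t$. As in [1], put $z_t=\theta_tu_t-(\theta_t-1)w_t$. Since $\theta_t^2-\theta_t=\theta_{t-1}^2$, the algorithm reads
$$\theta_t^2u_t=\theta_{t-1}^2w_t+\theta_tz_t,\qquad w_{t+1}=u_t+\delta_t^S,\qquad z_{t+1}=z_t+\alpha\theta_t\delta_t^S. \tag{3}$$
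Also $\frac12\le\theta_t-\theta_{t-1}\le1$. We write $\mathbb E_t$ for expectation given $S_1,\dots,S_{t-1}$.

The first obstacle is that $w_t$ cannot serve as the output, whatever the parameters.

**Proposition 1.** *Fix $P<d$ and any $\eta,\alpha,\theta_0$. There are an iteration $t$ and a family of Lasso problems with $X=I$, $\|w_1-w^*\|^2=d$ and $F(w_1)-F(w^*)=d/2$, over which $\mathbb E F(w_t)-F(w^*)$ is unbounded.*

*Proof.* Take $\lambda\ge1$, all $y_i=\lambda$, and $w_1=(1,\dots,1)$. Then $w^*=0$ and
$$F(w)-F(0)=\tfrac12\|w\|^2+2\lambda\sum_j\max(-w_j,0).$$
Suppose coordinate $j$ is first selected at iteration $s$. Then $b_{s,j}=\max(1-\eta,0)$, so $z_{s+1,j}=1-\alpha\theta_s\min(\eta,1)$. This is negative for large $s$. While $j$ is not selected again, $w_{t,j}$ approaches this value, because $\sum_t1/\theta_t=\infty$. Hence for some $t$, $w_{t,j}$ equals a negative number with positive probability. The iteration, the number and the probability do not depend on $\lambda$. Now let $\lambda\to\infty$. ∎

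The second obstacle is that a proximal map can destabilize the recursion itself.

**Proposition 2.** *Let $P=1$ and $d=n\rho$ with integers $n,\rho\ge2$. Let $1/\rho<\eta<2$ and $0<\alpha\le1$. If*
$$\alpha>p\,(1-\eta+1/\rho+2\eta/n),$$
*there is a least squares problem on a subspace, with a feasible starting point, on which $\mathbb E[F(b_t)+F(b_{t+1})]$ grows exponentially.*

*Proof.* Split the features into $n$ blocks of size $\rho$. Let $x_i$ be the indicator of block $i$, and let $y_i=0$. Let $\psi$ be the indicator function of the vectors that are constant on each block, and let $\Pi$ project onto them. Start at any feasible $w_1\neq0$.

Since $X^TX=\rho\Pi$, we have $b_t=(1-\eta\rho)\Pi u_t$ and $\delta_t=-Bu_t$, where $B=I-\Pi+\eta\rho\Pi$. This matrix satisfies $I\preceq B\preceq\eta\rho I$ and has constant diagonal $\nu=1-1/\rho+\eta>1$.

By (3), $v_t=u_t-w_t$ obeys $\theta_{t+1}v_{t+1}=(\theta_t-1)v_t+(\alpha\theta_t-1)\delta_t^S$. As $t\to\infty$, the coefficients of the recursion therefore tend to those of
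$$u=w+v,\qquad w'=u+\delta^S,\qquad v'=v+\alpha\delta^S.$$
For this limiting recursion, with $g=Bu$,
$$\begin{aligned}
\mathbb E\|v'\|^2-\|v\|^2&=p\alpha\,(\alpha\|g\|^2-2v^Tg),\\
\mathbb E\,w'^TBw'-w^TBw&=p(\nu-2)\|g\|^2+2v^Tg-v^TBv,\\
\mathbb E\,w'^TBv'-w^TBv&=v^TBv-p\,g^TBv+p\alpha(\nu-1)\|g\|^2.
\end{aligned}$$
The form $V=\|v\|^2+p\alpha(w^TBw+2w^TBv)$ is positive definite, since $p\alpha\eta\rho<1$. Using $2p\,g^TBv\le\frac12v^TBv+2p^2\eta\rho\|g\|^2$, we get
$$\mathbb EV'-V\ge p\alpha\Big[\big(\alpha-p(2-\nu)-2p^2\eta\rho\big)\|g\|^2+\tfrac12v^TBv\Big].$$
By hypothesis the right side is positive definite in $(w,v)$. So the actual recursion satisfies $\mathbb E_tV_{t+1}\ge(1+c)V_t$ for some $c>0$ and all large $t$. Also $\mathbb EV_t>0$, because a coordinate that is never selected keeps its initial value. Thus $\mathbb EV_t$ grows exponentially.

Finally, $V_t=O(\|u_t\|^2+\|u_{t-1}\|^2)$. The conditional variance of $\Pi\delta_t^S$ is at least $p(1/\rho-p)\|u_t\|^2$, so $\mathbb E\|b_{t+1}\|^2=\Omega(\mathbb E\|u_t\|^2)$ for large $t$. The claim follows from $F(b_t)=\frac\rho2\|b_t\|^2$. ∎

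Averaging does not repair this. If $\bar w_{t+1}=(1-\pi_t)\bar w_t+\pi_tb_t$ with $\pi_t$ bounded away from zero, then a bound on $\mathbb EF(\bar w_t)$ would give a bound on $\mathbb EF(b_t)$. Letting $n,\rho\to\infty$, we see that a guarantee for such averages and all $\psi$ requires $\alpha\le p(1-\eta+o(1))$ when $P=1$. The value $p(2-\eta)$ from [1] is too large.

## 3 Coordinate Descent: The Accelerated Rate

We now choose
$$\omega=\frac{1-\bar\eta}{4},\qquad k=\omega p,\qquad \alpha=\frac k2=\frac{p(1-\bar\eta)}8,\qquad \theta_0=\frac4\alpha. \tag{4}$$
The output averages the proximal points of roughly the last $1/k$ iterations. Set $\bar w_1=w_1$, $M_1=\theta_1^2-\theta_1/(2k)$, and
$$M_{t+1}=(1-k)M_t+k\theta_t^2,\qquad M_{t+1}\bar w_{t+1}=(1-k)M_t\bar w_t+k\theta_t^2b_t. \tag{5}$$
Section 4 shows how to avoid computing all of $b_t$ for the $L_1$ penalty.

**Theorem 1.** *Suppose $F$ has a minimizer $w^*$, $F(w_1)<\infty$ and $0<\bar\eta<1$. With the parameters (4), for every $t\ge1$,*
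$$\mathbb EF(\bar w_t)-F(w^*)\le\frac{5K}{(t+8/\alpha)^2},\qquad K=\frac{32\,(F(w_1)-F(w^*))}{\alpha^2}+\frac{\beta\|w_1-w^*\|^2}{2\alpha p\eta}.$$

The proof evaluates $\psi$ only at full proximal points and their averages, which is why separability plays no role. It evaluates $f$ at three other points whose mean is $\bar w_t$. The exponential average in (5) was suggested by Zames–Falb multipliers [16, 17]. The point $h_t$ below comes from the convex-combination structure of APPROX [4].

*Proof.* Translate so that $w^*=0$. Moving a linear term from $f$ to $\psi$ changes neither $b_t$ nor (1). After doing so and subtracting constants, we may assume
$$f\ge0,\qquad\psi\ge0,\qquad f(0)=\psi(0)=0.$$

**Weights.** Let $r_t=\theta_t^2-M_t$ and $\chi_t=kr_t/\theta_t$. By (5),
$$r_{t+1}=(1-k)r_t+\theta_{t+1},\qquad \chi_{t+1}=k+(1-k)\chi_t\theta_t/\theta_{t+1},\qquad\chi_1=\tfrac12.$$
The ratio $\theta_t/\theta_{t+1}=\sqrt{1-1/\theta_{t+1}}$ is increasing and at least $1-k/8$. Hence $\chi_2\ge\chi_1$, and induction gives
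$$\tfrac12\le\chi_t\le\chi_{t+1}\le1,\qquad \chi_{t+1}-\chi_t\le k/2.$$
Since $k\theta_t\ge8$, we also have $\frac78\theta_t^2\le M_t\le M_{t+1}\le\theta_t^2$.

Fix $t$, and abbreviate $\theta=\theta_t$, $u=u_t$, $\delta=\delta_t$ and $g=\nabla f(u)$. Put
$$m=M_{t+1}\bar w_{t+1}-M_t\bar w_t=k(\theta^2b_t-M_t\bar w_t).$$
We prove three inequalities whose terms linear in $m$ cancel.

**The regularizer.** Let $\Psi_1=M_1\psi(w_1)$ and $\Psi_{t+1}=(1-k)\Psi_t+k\theta_t^2\psi(b_t)$. By convexity, $\Psi_t\ge M_t\psi(\bar w_t)$. The vector $\xi=-g-\delta/\tau$ is a subgradient of $\psi$ at $b_t$. Therefore
$$\Psi_{t+1}-\Psi_t\le kr_t\big(\psi(b_t)-\psi(0)\big)+kM_t\big(\psi(b_t)-\psi(\bar w_t)\big)\le\xi^Tm. \tag{6}$$

**The loss.** Let $\omega'=(1-k)\omega/2$. Define weights $N_t,Q_t$ and points $h_t,q_t$ by
$$\begin{aligned}
N_t&=\theta_{t-1}^2-\theta_{t-1}/\alpha,& N_th_t&=\theta_{t-1}^2w_t-\theta_{t-1}z_t/\alpha,\\
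M_t&=\omega\theta_{t-1}^2+\omega'N_t+Q_t,& M_t\bar w_t&=\omega\theta_{t-1}^2w_t+\omega'N_th_t+Q_tq_t.
\end{aligned}$$
Then $N_t\ge\frac34\theta_{t-1}^2$ and $0\le N_{t+1}-N_t\le\theta_t$. Since $\omega+\omega'\le\frac38$,
$$Q_t\ge\theta_t^2/2,\qquad Q_{t+1}-Q_t\ge\big(\chi_t-\tfrac38\big)\theta_t\ge0. \tag{7}$$
All weights are thus positive, and
$$\Lambda_t:=\omega\theta_{t-1}^2f(w_t)+\omega'N_tf(h_t)+Q_tf(q_t)\ge M_tf(\bar w_t).$$

Write $f(w)=f(u)+g^T(w-u)+D(w)$, where $D$ is convex, nonnegative and zero at $u$. The affine part contributes
$$(M_{t+1}-M_t)\big(f(u)-g^Tu\big)+g^Tm\le g^Tm$$
to $\Lambda_{t+1}-\Lambda_t$, because $f(u)-g^Tu\le f(0)=0$.

To bound the contribution of $D$, let $e=\theta(u-z_t)$ and $\epsilon=\alpha-1+\theta_{t-1}/\theta_t\in[0,\alpha]$. From (3),
$$\theta_{t-1}^2(w_t-u)=e,\qquad N_t(h_t-u)=\frac{1+\epsilon}{\alpha}\,e,\qquad N_{t+1}(h_{t+1}-u)=\frac e\alpha.$$
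Insert these into (5), and use $k\omega'/\alpha=(1-k)\omega$ and $k=\omega p$. This gives
$$\begin{aligned}
N_{t+1}(h_{t+1}-u)&=\frac{N_t}{1+\epsilon}(h_t-u),\\
Q_{t+1}(q_{t+1}-u)&=(1-k)Q_t(q_t-u)+\frac{(1-k)\epsilon}{1+\epsilon}\,\omega'N_t(h_t-u)-\omega\theta^2(\delta^S-p\delta).
\end{aligned}$$
The last term has mean zero. In each line, the other coefficients on the right are nonnegative and sum to at most the coefficient on the left. For the second line this follows from (7), since $kQ_t\ge\alpha\theta^2\ge\epsilon\omega'N_t$. With $\bar q=\mathbb E_tq_{t+1}$, convexity of $D$ and $D(u)=0$ now yield
$$\omega'N_{t+1}D(h_{t+1})+Q_{t+1}D(\bar q)\le\omega'N_tD(h_t)+Q_tD(q_t).$$
By (1) and (2),
$$\mathbb E_tD(w_{t+1})\le\frac{p\bar\eta}{2\tau}\|\delta\|^2,\qquad \mathbb E_tD(q_{t+1})\le D(\bar q)+\frac{\omega^2\theta^4}{Q_{t+1}^2}\cdot\frac{p\bar\eta}{2\tau}\|\delta\|^2.$$
Using $D(w_t)\ge0$ and $Q_{t+1}\ge\theta^2/2$, we arrive at
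$$\mathbb E_t\Lambda_{t+1}-\Lambda_t\le g^Tm+\frac{k\theta^2}{2\tau}\,\bar\eta(1+2\omega)\|\delta\|^2. \tag{8}$$

**The distances.** Let $s_t=\theta_t^2u_t-M_t\bar w_t-r_tz_t$. Then $s_1=0$ and $m=k(\theta^2\delta+s_t+r_tz_t)$. By (3) and (5),
$$s_{t+1}=(1-k)s_t+\theta^2(\phi_t\delta^S-k\delta),\qquad \phi_t=1-(1-k)\chi_t/2\in[\tfrac12,1].$$
Set $a_t=\omega/\big((1-k)(\phi_t-\omega)\big)$. Expanding the squares gives
$$\frac{\chi_t}{2\alpha p}\mathbb E_t\big[\|z_{t+1}\|^2-\|z_t\|^2\big]=kr_t\,\delta^Tz_t+\frac{k\theta^2}2\cdot\frac{1-\phi_t}{1-k}\|\delta\|^2,$$
$$\frac{a_t}{2\theta^2}\mathbb E_t\big[\|s_{t+1}\|^2-(1-k)^2\|s_t\|^2\big]=k\,\delta^Ts_t+\frac{k\theta^2}2\cdot\frac{\phi_t^2-2k\phi_t+k\omega}{(1-k)(\phi_t-\omega)}\|\delta\|^2.$$
The two fractions multiplying $\frac{k\theta^2}2\|\delta\|^2$ sum to
$$1+\frac{\phi_t(\omega-k)}{(1-k)(\phi_t-\omega)}\le1+2\omega.$$
Hence the sum of the two left sides is at most
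$$\delta^Tm-\frac{k\theta^2}2(1-2\omega)\|\delta\|^2. \tag{9}$$

**The potential.** Define
$$\Phi_t=\frac{\|z_t\|^2}{2\alpha p\tau}+\frac1{\chi_t}\left(\Psi_t+\Lambda_t+\frac{(1-k)^2a_t}{2\tau\theta_t^2}\|s_t\|^2\right).$$
Every term is nonnegative. Since $\phi_t-\phi_{t+1}\le k/4$ and $\phi_{t+1}-\omega\ge\frac14$, we have $a_{t+1}\le(1+k)a_t$. It follows that $(1-k)^2a_{t+1}/\theta_{t+1}^2\le a_t/\theta_t^2$.

Add (6), (8) and $1/\tau$ times (9). The terms in $m$ vanish because $\xi+g+\delta/\tau=0$. Since $\bar\eta=1-4\omega$, the remaining coefficient is $\bar\eta(1+2\omega)-(1-2\omega)=-8\omega^2$. Dividing by $\chi_t$ and using $\chi_t\le\chi_{t+1}\le1$, we obtain
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{4\omega^2k\theta_t^2}{\tau}\|\delta_t\|^2. \tag{10}$$
Initially $h_1=q_1=z_1=w_1$ and $M_1\le\theta_0^2$, so $\Phi_1\le K$. The theorem follows from $M_tF(\bar w_t)\le\Phi_t$ and $M_t\ge\frac78(\theta_0+t/2)^2$. ∎

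Taking $\bar\eta=\frac12$ gives
$$\mathbb EF(\bar w_t)-F(w^*)=O\!\left(\frac{d^2}{P^2t^2}\Big(F(w_1)-F(w^*)+(1+\sigma)\beta\|w_1-w^*\|^2\Big)\right). \tag{11}$$
The initial gap also appears in the bound for APPROX, although our constants are considerably larger. For $P\le\lceil d/\rho\rceil$ we have $\sigma\le1$, so $\rho$ disappears and the speedup in $P$ is linear. For $P=1$, Proposition 2 shows that the threshold $\eta=1$ cannot be raised, and that $\alpha$ is asymptotically within a factor of 8 of its largest possible value.

**Nonseparable Regularizers.** In general, one coordinate of $b_t$ depends on the whole gradient, so (11) does not count partial derivatives. It improves running time when the gradient can be maintained cheaply.

Suppose $f$ is quadratic and given by its dense Hessian $H=\beta X^TX$. The products $Hw_t$ and $Hu_t$ can be updated in $O(Pd)$ time. Suppose also that the proximal map costs $O(d)$, as it does for a simplex or for the constraints of a kernel SVM with offset. If $F$ is $\mu$-strongly convex with $\mu\le\beta$, take $P=1$ and restart from $\bar w_t$ every $O(d\sqrt{\beta/\mu})$ iterations. By (11), each run halves the expected gap. Reducing the gap by a factor $\varepsilon$ therefore takes time
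$$O\big(d^2\sqrt{\beta/\mu}\,\log(1/\varepsilon)\big),$$
against $O(d^2\sqrt{\rho\beta/\mu}\,\log(1/\varepsilon))$ for restarted FISTA. Methods that sample examples [18] can also avoid $\rho$, but they need a factorization of $H$, which a kernel matrix does not supply.

## 4 The $L_1$ Penalty: Sparsity and Linear Convergence

Let $\psi=\lambda\|\cdot\|_1$ and $\bar\eta=\frac12$. We replace the average by a coordinate-wise sample. Start from $\hat w_1=w_1$. At iteration $t$, overwrite each coordinate of $\hat w_t$ by the corresponding coordinate of $b_t$ with probability $\pi_t=k\theta_t^2/M_{t+1}$, independently of everything else. Since $k\le\pi_t\le8k/7$, this costs at most $P/7$ extra partial derivatives per iteration in expectation.

We say that the *error bound* holds if, on each bounded set, $\|u-w^*\|$ is at most a constant times $\|\operatorname{prox}_{\tau\psi}(u-\tau\nabla f(u))-u\|$. Every Lasso problem with a unique solution has this property. Indeed, the residual is continuous and piecewise affine, vanishes only at $w^*$, and is positively homogeneous in $u-w^*$ near $w^*$.

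**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for an absolute constant $C$.*

*(a) $\mathbb EF(\hat w_t)-F(w^*)\le CK/t^2$.*

*(b) Let $\lambda_0>0$ and $0<\zeta<1$. With probability at least $1-\zeta$, we have $b_{t,j}=0$ for all $j$ with $|\nabla_jf(w^*)|\le\lambda-\lambda_0$ and all $t\ge C\sqrt{K/(\tau\zeta)}/\lambda_0$. In particular, these coordinates of $\hat w_t$ are almost surely zero eventually.*

*(c) If the error bound holds, then $w_t$ and $\hat w_t$ almost surely converge to $w^*$ geometrically.*

*Proof.* Keep the normalization and notation of the previous proof. By (3),
$$N_{t+1}h_{t+1}=N_th_t+(N_{t+1}-N_t)z_t,\qquad \theta_t^2u_t=N_{t+1}h_{t+1}+\theta_tz_t/\alpha.$$
So $u_t$ is a convex combination of $z_1,\dots,z_t$ with deterministic weights. Moreover,
$$M_t(u_t-\bar w_t)=s_t+r_t(z_t-u_t),\qquad \|z_t\|^2\le8k^2\tau\Phi_t,\qquad\|s_t\|^2\le C\theta_t^2\tau\Phi_t.$$
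As $r_t\le\theta_t/k$, it follows that
$$\theta_t^2\|u_t-\bar w_t\|^2\le C\tau\bar\Phi_t, \tag{12}$$
where $\bar\Phi_t$ is a deterministic convex combination of $\Phi_1,\dots,\Phi_t$.

(a) Condition on all the sets $S_i$. The coordinates of $\hat w_t$ are then independent, its mean is $\bar w_t$, and the mean of $\psi(\hat w_t)$ is $\Psi_t/M_t$. Let $W_t$ be its total variance. Since $X$ has unit columns, (1) bounds the conditional mean of $F(\hat w_t)$ by $\Phi_t/M_t+\beta W_t/2$. We have $W_1=0$ and
$$M_{t+1}W_{t+1}\le(1-k)M_tW_t+k\theta_t^2\|b_t-\bar w_t\|^2.$$
Write $b_t-\bar w_t=\delta_t+(u_t-\bar w_t)$. Summing (10) gives $\sum_tk\theta_t^2\,\mathbb E\|\delta_t\|^2\le16\tau K$. Together with (12), this yields $M_t\mathbb EW_t\le C\tau K$. The claim follows because $\beta\tau\le1$.

(b) By (1) and $f\ge0$, we have $f(w+\delta)\le2f(w)+\beta\|X\delta\|^2$. Apply this to $u_t=w_{t+1}-\delta_t^S$, take $\mathbb E_t$, and use (2) and (10). We get $\theta_t^2f(u_t)\le C\Phi_t$. Applying (1) along one coordinate also gives $|\nabla_jf(u_t)|^2\le2\beta f(u_t)$.

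For a coordinate $j$ as in the statement, the normalized penalty satisfies $\psi_j(x)\ge\lambda_0|x|$. Consequently $\lambda_0|\bar w_{t,j}|\le\Phi_t/M_t$, and $b_{t,j}=0$ whenever
$$|u_{t,j}|/\tau+|\nabla_jf(u_t)|\le\lambda_0.$$
By the maximal inequality for nonnegative supermartingales, $\sup_t\Phi_t\le K/\zeta$ with probability at least $1-\zeta$. On that event, these estimates and (12) bound the left side by $C(\varepsilon_t+\varepsilon_t^2/\lambda_0)$, where $\varepsilon_t=\sqrt{K/(\tau\zeta)}/\theta_t$. This is at most $\lambda_0$ for the stated $t$. Finally, every coordinate of $\hat w_t$ is almost surely overwritten infinitely often.

(c) Fix $K'>K$, and let $T$ be the first time that $\Phi_t>K'$. Constants may now depend on the problem and on $K'$. Before time $T$, the points $z_t$, and hence the points $u_t$, are bounded. The error bound then gives
$$\|u_t\|+\|b_t\|+\|w_{t+1}\|+\|\nabla f(u_t)\|\le C\|\delta_t\|,\qquad\psi(b_t)\le\xi^Tb_t\le C\|\delta_t\|^2.$$
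The vectors $z_t/\theta_t$, $h_t$, $q_t$ and $s_t/\theta_t^2$ are linear combinations of $u_t,w_t,\bar w_t$ with bounded coefficients. Also $f(w)\le C\|w\|^2$. Unrolling the recursions for $\bar w_t$ and $\Psi_t$ therefore shows that, for $t<T$,
$$\Phi_t\le C\Big((1-k)^t+\sum_{i\le t}(1-k)^{t-i}\theta_i^2\|\delta_i\|^2\Big).$$
Define
$$E_t=\mathbb E[\Phi_t\mathbf 1_{t<T}],\qquad G_t=\theta_t^2\,\mathbb E[\|\delta_t\|^2\mathbf 1_{t<T}],\qquad J_t=(1-k)J_{t-1}+G_t,\quad J_0=1.$$
We have just shown $E_t\le CJ_t$, and (10) gives $E_{t+1}\le E_t-cG_t$ for some $c>0$. So $L_t=E_{t+1}+cJ_t$ satisfies, for $t\ge2$,
$$L_t\le L_{t-1}-ckJ_{t-1},\qquad L_{t-1}\le E_{t-1}+cJ_{t-1}\le(C+c)J_{t-1}.$$
Thus $L_t$, and with it $G_t$, decays geometrically. By Markov's inequality and the Borel–Cantelli lemma, $\delta_t$, $b_t$ and $w_t$ tend to zero geometrically almost surely on $\{T=\infty\}$. This event has probability at least $1-K/K'$, and $K'$ is arbitrary.

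Lastly, the probability that some coordinate of $\hat w$ is not overwritten during $[t/2,t)$ is at most $d(1-k)^{t/2-1}$. This is summable, so $\hat w_t$ also converges geometrically. ∎

APPROX without restarts has no analogue of (c). Take the Lasso with $X=I$, $y=0$, $\lambda\ge1$ and $P<d$, started at $(1,\dots,1)$. Its proximal sequence stays nonnegative, and the first updated point keeps weight $\Theta(1/t^2)$. Its output therefore never reaches $w^*=0$ and has error $\Omega(1/t^2)$.

We do not claim an accelerated rate in (c). We also do not know whether the $L_1$ penalty alone permits $\bar\eta\ge1$, since Proposition 2 uses a nonseparable constraint.

**Efficient Implementation.** The change of variables of [4] applies. Put $o_t=\theta_{t-1}^2(w_t-z_t)$. Then (3) gives
$$u_t=z_t+o_t/\theta_t^2,\qquad o_{t+1}=o_t+\theta_t^2(1-\alpha\theta_t)\delta_t^S.$$
Both $z_t$ and $o_t$ change only on $S_t$. By maintaining $Xz_t$ and $Xo_t$, an iteration with the $L_1$ penalty takes $O(nP)$ expected time, including the update of $\hat w_t$.

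## References

[1] H. Luo, P. Haffner and J.-F. Paiement. Accelerated parallel optimization methods for large scale machine learning. arXiv:1411.6725, 2014.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[3] J. Bradley, A. Kyrola, D. Bickson and C. Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. *ICML*, 2011.

[4] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.

[5] Q. Lin, Z. Lu and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM J. Optim.*, 2015.

[6] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. *Optim. Methods Softw.*, 2016.

[7] J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward-backward-type methods. *SIAM J. Optim.*, 2017.

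[8] S. Tao, D. Boley and S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM J. Optim.*, 2016.

[9] O. Fercoq and Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. *Comput. Optim. Appl.*, 2020.

[10] F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.

[11] S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

[12] P. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.

[13] A. Aberdam and A. Beck. An accelerated coordinate gradient descent algorithm for non-separable composite optimization. *J. Optim. Theory Appl.*, 2022.

[14] F. Hanzely, D. Kovalev and P. Richtárik. Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems. *ICML*, 2020.

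[15] O. Fercoq and P. Bianchi. A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions. *SIAM J. Optim.*, 2019.

[16] G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[17] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[18] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
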